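\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\What}{\widehat W}
\newcommand{\what}{\widehat w}
\newcommand{\Rbar}{\overline R}
\newcommand{\Ot}{\widetilde O}

\title{A Short Proof of the Regret Bound for the Trace-Norm Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
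\noindent
We consider $T$ linear contextual bandits in dimension $d$, played in parallel
for $N$ rounds, whose regression vectors span a subspace of unknown dimension
$r$. The main theorem of Cella, Lounici, Pacreau and Pontil (2023) states that
the greedy policy built on trace norm regularization has regret of order
$T\sqrt{rN}+\sqrt{rdTN}$, up to logarithms. We give a short proof. The regret
of a task does not grow once its estimation error exceeds the norm of its
regression vector, so we may clip the columns of the error matrix. The clipped
error is controlled by first absolute moments of the played arms, and no
empirical covariance matrix has to concentrate. The argument needs no burn-in
phase, no matrix martingale inequality and no stopping time, and it applies to
every horizon. It also avoids a restricted strong convexity claim of the
original proof, which can fail in the first $d-1$ rounds.
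\end{abstract}

\section{INTRODUCTION}

In a linear contextual bandit, a learner repeatedly chooses one of several
feature vectors and receives a noisy linear function of its choice. When many
such tasks depend on the same few directions of the feature space, pooling their
data should reduce the cost of learning. \citet{cella} pool the data through
least squares with a trace norm penalty and act greedily on the estimate. Their
policy, the Trace-Norm Bandit, solves only convex programs and is not told the
number of shared directions.

The analysis meets two obstacles. The played arms depend on earlier rewards, so
the design is not independent. Moreover, before round $d$ the empirical
covariance matrix of every task is singular. These rounds cannot be written off,
since a regret of order $Td$ may far exceed the bound to be proved. The original
argument aims at restricted strong convexity (RSC) of the empirical covariance
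after a burn-in phase. It uses the matrix Freedman inequality twice, each time
with Hanson--Wright estimates and stopping times, together with a dyadic
decomposition of a cone of matrices and a perturbation lemma.

\paragraph{Contributions.}
We prove Theorem~1 of \citet{cella} for their estimator and their regularization
parameter, and for all $N\ge1$ (Theorem~\ref{th:main} and
Corollary~\ref{co:main}). The proof rests on a deterministic inequality for the
error matrix with clipped columns (Lemma~\ref{le:oracle}). Clipping takes place
in the analysis only. The lemma has two probabilistic inputs: a bound on the
noise, obtained from a net (Proposition~\ref{pr:noise}), and a bound on the
design, obtained from Dudley's integral (Proposition~\ref{pr:design}). Both
start from scalar moment generating functions, so the tower property takes care
of adaptivity. We quote only three textbook facts, stated at the start of the
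appendix.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. A matrix
$A\in\R^{d\times T}$ has columns $a_1,\dots,a_T$, and its trace, Frobenius and
operator norms are $\nuc A$, $\fro A$ and $\op A$. The standard basis of $\R^T$
is $e_1,\dots,e_T$. For a real random variable,
$\|X\|_{\psi_2}=\inf\{a>0:\E e^{X^2/a^2}\le2\}$. For a random vector we take the
supremum of this norm over its inner products with unit vectors. The letter $C$
denotes an absolute constant whose value may change between occurrences.

\section{RELATED WORKS}

The rate $T\sqrt{rN}+\sqrt{rdTN}$ and a matching lower bound are due to
\citet{yang}, whose policy knows the rank and is analyzed for Gaussian arms and
$N\ge d^2$. \citet{hu} treat infinitely many arms, and \citet{lin} study an
alternating gradient method with known rank. The policy and the theorem
considered here belong to \citet{cella}, and we know of no proof other than
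theirs. Their work builds on the Lasso bandit of \citet{oh}, who introduced
Assumption~\ref{as:arms} and the covariance comparison that we reprove in
Lemma~\ref{le:arm}. Our passage from estimation error to regret follows these
two papers, apart from the clipping. Chaining was applied to greedy bandits by
\citet{sivakumar}.

In supervised learning the closest work is \citet{boursier}. They analyze trace
norm regularization with $n<d$ independent samples per task, constrain the
columns of the estimator to be bounded, and prove an RSC inequality with a
remainder that depends on the largest column. A similar restriction to non-spiky
matrices is used in matrix completion \citep{nw12}. The estimator of the
Trace-Norm Bandit is unconstrained, and clipping is our substitute for the
constraint.

Several of our steps adapt known ideas. The decomposition of the trace norm is
taken from \citet{recht} and \citet{nw11}. Shrinking an estimator toward the
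truth and invoking convexity is a standard localization device
\citep{buhlmann}, which we apply to each column separately. Replacing a square
by a Lipschitz minorant is the idea of the small-ball method
\citep{mendelson}. The noise bound uses self-normalization in the spirit of
\citet{delyon}, and we cover low-rank matrices through their factors, as do
\citet{candes}.

\section{PROBLEM SETTING}

This section recalls the model and the four assumptions of \citet{cella}.

\subsection{Decision Sets}

A decision set consists of $K\ge2$ distinct arms $x_1,\dots,x_K\in\R^d$ with
joint law $p$. The arms may be dependent.

\begin{assumption}[Contexts]\label{as:contexts}
Each arm has the form $x_k=\Sigma_k^{1/2}z_k$, where $z_k$ has independent
centered entries of unit variance and $\|z_k\|_{\psi_2}\le C_z$.
\end{assumption}

\begin{assumption}[Symmetry and balance]\label{as:arms}
There are $\nu,\omega\ge1$ with the following properties. First,
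$p(-\bar x)\le\nu\,p(\bar x)$ for all $\bar x\in\R^{Kd}$. Second, for every
$w\in\R^d$, every permutation $\pi$ of $[K]$ and every $1<j<K$,
\[
\E\big[x_{\pi(j)}x_{\pi(j)}^\top\,\mathbb I_{\pi,w}\big]\preceq
\omega\,\E\big[\big(x_{\pi(1)}x_{\pi(1)}^\top
+x_{\pi(K)}x_{\pi(K)}^\top\big)\,\mathbb I_{\pi,w}\big],
\]
where $\mathbb I_{\pi,w}$ is the indicator of
$\ip{x_{\pi(1)}}{w}<\dots<\ip{x_{\pi(K)}}{w}$.
\end{assumption}

Let $\Sigma=\frac1K\sum_k\Sigma_k$, let $\mu$ be its smallest nonzero
eigenvalue, and put
\[
S=\max_k\op{\Sigma_k}^{1/2},\qquad
s=C_zS\sqrt{\log_2(2K)},\qquad
\beta=\frac1{4s^2}\Big(\frac{\mu}{\nu\omega}\Big)^{3/2}.
\]

\subsection{Low-Rank Tasks}

In round $n\in[N]$, task $t\in[T]$ receives a decision set $\mathcal D_{t,n}$.
The learner plays $x_{t,n}\in\mathcal D_{t,n}$ and observes
$y_{t,n}=\ip{x_{t,n}}{w_t}+\eta_{t,n}$. Let $\F_n$ be generated by the played
arms and the noise of the first $n$ rounds, and write
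$\E_n=\E[\,\cdot\mid\F_n]$. As in \citet[Appendix~B]{cella}, the $T$ decision
sets and the $T$ noise variables of round $n$ are mutually independent given
$\F_{n-1}$, and each decision set has conditional law $p$.

\begin{assumption}[Low rank]\label{as:rank}
The matrix $W=[w_1,\dots,w_T]$ has rank $r\ge1$, and $\|w_t\|\le L$ for all $t$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $t$ and $n$, we have $\E_{n-1}\eta_{t,n}=0$,
$\E_{n-1}\eta_{t,n}^2\le\sigma^2$ and $\|\eta_{t,n}\|_{\psi_2}\le c_\eta$, where
$c_\eta>0$.
\end{assumption}

The multi-task regret is
\[
\Rbar(T,N)=\sum_{t=1}^T\sum_{n=1}^N
\max_{x\in\mathcal D_{t,n}}\ip{x-x_{t,n}}{w_t}.
\]
We fix $\delta\in(0,1)$ and use the abbreviations
\[
\ell=\log\frac{8N(d+T)}{\delta},\qquad
\gamma_n=s\sqrt{\frac{d+T+\ell}{n}},\qquad
v_n=\sqrt{2\sigma^2+\frac{c_\eta^2\ell^2}{n}}.
\]
The symbol $\Ot$ hides powers of $\ell$ and factors that depend only on
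$L,\sigma,c_\eta$ and on the parameters $C_z,S,\mu,\nu,\omega,K$ of the arm
distribution.

\section{ESTIMATION WITH CLIPPED COLUMNS}

After $n$ rounds the learner computes a (measurably chosen) minimizer
\begin{equation}\label{eq:est}
\What_{n+1}\in\operatorname*{arg\,min}_{A\in\R^{d\times T}}\
\frac1n\sum_{t=1}^T\sum_{i=1}^n\big(y_{t,i}-\ip{x_{t,i}}{a_t}\big)^2
+\lambda_n\nuc A ,
\end{equation}
with columns $\what_{t,n+1}$. We measure its accuracy by the \emph{clipped
error}
\[
\mathcal E_n=\Big(\sum_{t=1}^T
\min\big\{\|\what_{t,n+1}-w_t\|,\,L\big\}^2\Big)^{1/2}.
\]
Almost surely all arms lie in the range of $\Sigma$. Projecting the columns of
$W$ and $\What_{n+1}$ onto this range changes no inner product with an arm, and
it increases no rank, column norm or trace norm. We therefore assume that these
columns lie in the range of $\Sigma$.

\begin{remark}[The RSC condition]\label{re:rsc}
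Let $P$ and $P'$ be the projections onto the orthogonal complements of the
column and row spaces of $W$. \citet{cella} work on the cone
$\{A:\nuc{PAP'}\le3\nuc{A-PAP'}\}$, and their constants depend on a number
$\kappa>0$ such that $\sum_ta_t^\top\Sigma a_t\ge2\kappa\fro A^2$ on this cone.
If $q$ is a unit vector in the row space of $W$, the cone contains $uq^\top$ for
every $u\in\R^d$. Hence $\mu\ge2\kappa$, and our dependence on $\mu$ adds no
hypothesis.

The same matrices show that the empirical form
$\frac1n\sum_{t,i}\ip{x_{t,i}}{a_t}^2$ need not satisfy RSC when $n<d$. Take
$W=we_1^\top$ and $u\ne0$ orthogonal to $x_{1,1},\dots,x_{1,n}$. Then
$ue_1^\top$ lies in the cone and the form vanishes on it. Proposition~2 of
\citet{cella} asserts empirical RSC after about $r^2$ rounds, up to logarithms,
so it does not hold as stated.
\end{remark}

\subsection{Oracle Inequality for the Clipped Error}

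Our first result is deterministic. Let
$D_n=\sum_{t=1}^T\sum_{i=1}^n\eta_{t,i}\,x_{t,i}e_t^\top$.

\begin{lemma}\label{le:oracle}
Fix $n$, and suppose that $v,\lambda,\rho>0$ satisfy
\begin{gather}
\max_{t\in[T]}\frac1n\sum_{i=1}^n\eta_{t,i}^2\le v^2,\qquad
\frac1n\op{D_n}\le\frac\lambda4,\label{eq:noise}\\
\frac1n\sum_{t=1}^T\sum_{i=1}^n|\ip{x_{t,i}}{a_t}|\ \ge\
\beta\sum_{t=1}^T\|a_t\|-\rho\nuc A,\label{eq:design}
\end{gather}
the latter for every $A$ with columns in the range of $\Sigma$. If
$\lambda_n=\lambda$, then
\[
\mathcal E_n\le\frac{32\sqrt r}{\beta}\,
\max\Big\{L\rho,\ \frac{\lambda}{4\beta},\
\frac{8\rho^2v^2}{\beta\lambda}\Big\}.
\]
If $0\le\lambda_n\le\lambda$, the same bound holds with $d$ in place of $r$.
\end{lemma}

The proof is in Appendix~\ref{ap:oracle}. The last sentence of the lemma serves
only for a boundary case of Corollary~\ref{co:main}.

\subsection{Controlling the Noise Term}

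\begin{proposition}\label{pr:noise}
Under Assumptions~\ref{as:contexts} and~\ref{as:noise}, with probability at
least $1-(3T+1)Ne^{-\ell}$, the data collected by Algorithm~\ref{alg} below
satisfy, for all $n\in[N]$,
\[
\max_{t\in[T]}\frac1n\sum_{i=1}^n\eta_{t,i}^2\le v_n^2
\qquad\text{and}\qquad
\frac1n\op{D_n}\le10\,v_n\gamma_n .
\]
\end{proposition}

The proof, in Appendix~\ref{ap:noise}, keeps the squared noise inside the
exponential moment. This removes the need to stop or truncate the martingale
$D_n$.

\section{REGRET OF THE TRACE-NORM BANDIT}

\begin{algorithm}[ht]
\caption{Trace-Norm Bandit \citep{cella}}\label{alg}
\begin{algorithmic}[1]
\STATE In round $1$, play a uniformly random arm, independently in each task.
\FOR{$n=2,\dots,N$}
\STATE Compute $\What_n$ from the first $n-1$ rounds by \eqref{eq:est}.
\STATE In each task $t$, play the $x\in\mathcal D_{t,n}$ that maximizes
$\ip{x}{\what_{t,n}}$, breaking ties lexicographically.
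\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{cella} leave ties unspecified, but some rule is needed. If $K=2$, $x_1=0$
and ties always go to $x_1$, then a zero estimate yields no further information.
Assumption~\ref{as:arms}, the distinctness of the arms and the tie rule are used
only to obtain
\begin{equation}\label{eq:cov}
\E_{n-1}\big[x_{t,n}x_{t,n}^\top\big]\succeq\frac{\Sigma}{2\nu\omega},
\end{equation}
which is the inequality that \citet{cella} import from \citet{oh}. Our results
hold for any rule, applied independently in each task, that gives
\eqref{eq:cov}. One example is uniform tie-breaking when $p$ has a Lebesgue
density.

\subsection{Multi-Task Regret Bound}

The next lemma collects what we need to know about the arms. It is proved in
Appendix~\ref{ap:arm}.

\begin{lemma}\label{le:arm}
Under Assumption~\ref{as:contexts}, for all $t,n$ and every unit vector $u$,
\begin{equation}\label{eq:subg}
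\E_{n-1}\exp\Big(\max_{x\in\mathcal D_{t,n}}\ip xu^2/s^2\Big)\le2 .
\end{equation}
If Assumption~\ref{as:arms} also holds and $u$ is in the range of $\Sigma$, then
$\beta\le\E_{n-1}|\ip{x_{t,n}}u|\le s$.
\end{lemma}

Condition \eqref{eq:design} therefore asks only that a sum of absolute values
stay close to the sum of their conditional means. We verify this in
Appendix~\ref{ap:design}.

\begin{proposition}\label{pr:design}
There is an absolute constant $C_0$ such that, under
Assumptions~\ref{as:contexts} and~\ref{as:arms}, with probability at least
$1-2Ne^{-\ell}$, condition \eqref{eq:design} holds for every $n\in[N]$ with
$\rho=\rho_n:=C_0\log^{3/2}(ed)\,\gamma_n$.
\end{proposition}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:contexts}--\ref{as:noise} hold and let $N\ge1$. Run
Algorithm~\ref{alg} with $\lambda_n\ge\lambda_n^\circ:=40\,v_n\gamma_n$. Then,
with probability at least $1-\delta$,
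\begin{equation}\label{eq:main}
\Rbar(T,N)\le C\,s\sqrt{\ell\,rT}\,\log^3(ed)
\sum_{n=1}^N\Big(\frac{L\gamma_n}{\beta}+\frac{\lambda_n}{\beta^2}\Big).
\end{equation}
If in addition $\lambda_n=\Ot(\sqrt{(d+T)/n})$, as is the case for
$\lambda_n^\circ$, then
\begin{equation}\label{eq:rate}
\Rbar(T,N)=\Ot\big(T\sqrt{rN}+\sqrt{rdTN}\big).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
Up to a logarithm, a greedy choice loses at most the smaller of $\|w_t\|$ and
the estimation error of task $t$. Round $n+1$ thus costs
$\Ot(\sqrt T\,\mathcal E_n)$. Lemma~\ref{le:oracle} and the two propositions
bound $\mathcal E_n$ for every $n\ge1$, and we sum over $n$. The full argument
is in Appendix~\ref{ap:main}.
\end{proof}

The regularization parameter of \citet{cella} is
\[
\bar\lambda_n=S\max\Bigg\{
\sigma\sqrt{\frac{(d+T)\log\frac{2N(d+T)}\delta}{n}},\ \
\frac{c}{n}\sqrt{\Big(d+T+\log\frac{4N}\delta\Big)\ell^3}\Bigg\},
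\]
where $c\ge c_\eta$ depends only on $c_\eta$ and $C_z$ (see their Appendix~B).
Comparing it with $\lambda_n^\circ$ gives their theorem.

\begin{corollary}[Theorem~1 of \citealp{cella}]\label{co:main}
Let Assumptions~\ref{as:contexts}--\ref{as:noise} hold. For every $N\ge1$,
Algorithm~\ref{alg} with $\lambda_n=\bar\lambda_n$ satisfies \eqref{eq:rate}
with probability at least $1-\delta$.
\end{corollary}

\subsection{Result Discussion}

\paragraph{Comparison to the original statement.}
Corollary~\ref{co:main} drops the requirement that $N$ be at least of order
$r^2$, and it allows $\Sigma$ to be singular. The bound \eqref{eq:main} with
$\lambda_n^\circ$ is polylogarithmic in $K$, for given $\nu$ and $\omega$. With
$\bar\lambda_n$ the same is true once $N\ge e^{m_0}$, where
\[
m_0=16000\,C_z^2\log_2(2K)
\]
depends only on the arm distribution. For shorter horizons our constant is a
power of $2K$. Multiplying $\bar\lambda_n$ by $\sqrt{m_0}$ removes this
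exception.

\paragraph{Supervised learning with few samples.}
Lemma~\ref{le:oracle} uses only that the objective is no larger at the estimate
than at $W$. It therefore applies to the estimator of \citet{boursier}, whose
columns are constrained to have norm at most $L$, so that
$\fro{\What_{n+1}-W}\le2\mathcal E_n$. Their independent isotropic sub-Gaussian
features satisfy the conclusions of Lemma~\ref{le:arm} with $s$ and $\beta$
absolute constants. With the penalty $\lambda_n^\circ$, the Frobenius error is
thus $\Ot(\sqrt{r(d+T)/n})$ for every $n$. This removes the extra factor
$\sqrt{d/n}$ that they suspected to be an artefact of their analysis.

\section{LIMITATIONS AND FUTURE WORK}

We have shown that the regret bound of the Trace-Norm Bandit follows from a
bound on the clipped error. We make no claim about the unclipped Frobenius error
of \eqref{eq:est} when $n<d$, and it would be interesting to know whether it has
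the same rate. We have not optimized the logarithms or the hidden constants. In
particular, passing through first moments makes \eqref{eq:main} cubic in
$\nu\omega/\mu$, whereas a linear dependence is natural for long horizons.

\appendix
\section*{APPENDIX}

The proofs follow the order of the statements.
\begin{itemize}
\item Appendix~\ref{ap:oracle} proves the oracle inequality for the clipped
error.
\item Appendix~\ref{ap:noise} bounds the noise term.
\item Appendices~\ref{ap:arm} and~\ref{ap:design} treat a single played arm and
the whole design.
\item Appendix~\ref{ap:main} derives the regret bounds.
\end{itemize}
We use three facts from \citet{vershynin}.
\begin{enumerate}
\item[(F1)] If $\|X\|_{\psi_2}\le a$, then
$\E e^{\alpha(X-\E X)}\le e^{C\alpha^2a^2}$ for all $\alpha\in\R$. If
$\E e^{\alpha X}\le e^{\alpha^2a^2}$ for all $\alpha\in\R$, then
$\|X\|_{\psi_2}\le Ca$ (Proposition~2.5.2 and Lemma~2.6.8).

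\item[(F2)] The unit ball and the unit sphere of $\R^k$ have $\epsilon$-nets
with at most $(1+2/\epsilon)^k$ points. For any matrix $D$ we have
$\op D\le2\max_{u,q}u^\top Dq$, where $u$ and $q$ range over $\frac14$-nets of
the two unit spheres (Corollary~4.2.13 and Section~4.4.1).

\item[(F3)] (Dudley's inequality, Theorem~8.1.6.) Let $Z$ be a continuous
process on a compact metric space $(\mathcal B,\mathrm{dist})$ with covering
numbers $\mathcal N(\epsilon)$, and suppose that
$\|Z(A)-Z(B)\|_{\psi_2}\le a\,\mathrm{dist}(A,B)$ for all $A,B$. For any
$\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\sup_{A,B\in\mathcal B}|Z(A)-Z(B)|\le
Ca\Big(\int_0^\infty\!\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon
+\sqrt\ell\,\operatorname{diam}\mathcal B\Big).
\]
\end{enumerate}

\section{PROOF OF LEMMA \ref{le:oracle}}\label{ap:oracle}

Write $\What=\What_{n+1}$ and $\Delta=\What-W$, with columns $\Delta_t$. The
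objective in \eqref{eq:est}, evaluated at $W+A$, equals
\[
F(A)=\sum_tf_t(a_t)+\lambda_n\nuc{W+A},\qquad
f_t(a)=\frac1n\sum_{i=1}^n\big(\eta_{t,i}-\ip{x_{t,i}}a\big)^2 .
\]
Thus $F(\Delta)\le F(0)$. Define the clipping level and the clipped matrix by
\[
M=\max\Big\{L,\ \frac\lambda{4\beta\rho},\
\frac{8\rho v^2}{\beta\lambda}\Big\},\qquad
\theta_t=\frac{M}{\max\{M,\|\Delta_t\|\}},\qquad
A=\Delta\Theta,
\]
where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_T)$. Then
$\|a_t\|=\min\{\|\Delta_t\|,M\}$, so $\mathcal E_n\le\fro A$. The number $J$ of
tasks with $\theta_t<1$ satisfies $JM^2\le\fro A^2$.

\paragraph{The cost of clipping.}
Each $f_t$ is convex and nonnegative, and $f_t(0)\le v^2$. Hence
$f_t(a_t)\le f_t(\Delta_t)+(1-\theta_t)v^2$. Next,
$W+A=\What\Theta+W(I-\Theta)$. The first summand has trace norm at most
$\nuc{\What}$. The second has rank at most $r$ and Frobenius norm at most
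$L\sqrt J\le\fro A$. Together with $F(\Delta)\le F(0)$, this gives
\begin{equation}\label{eq:clip}
F(A)-F(0)\le\frac{v^2}{M^2}\fro A^2+\lambda\sqrt r\,\fro A .
\end{equation}

\paragraph{The basic inequality.}
Put $Q=\frac1n\sum_{t,i}\ip{x_{t,i}}{a_t}^2$. Expanding the squares and using
$\frac2n\ip{D_n}A\le\frac\lambda2\nuc A$, we get
\begin{equation}\label{eq:expand}
F(A)-F(0)\ge Q-\frac\lambda2\nuc A+\lambda_n\big(\nuc{W+A}-\nuc W\big).
\end{equation}
With $P,P'$ as in Remark~\ref{re:rsc}, let $A''=PAP'$ and $A'=A-A''$. The
matrices $W$ and $A''$ have orthogonal column spaces and orthogonal row spaces,
so $\nuc{W+A''}=\nuc W+\nuc{A''}$. The matrix $A'$ has rank at most $2r$, and
$\fro{A'}\le\fro A$. Therefore
\[
\nuc{W+A}-\nuc W\ge\nuc{A''}-\nuc{A'}\ge\nuc A-2\nuc{A'}
\ge\nuc A-3\sqrt r\,\fro A .
\]
For $\lambda_n=\lambda$, inequalities \eqref{eq:clip} and \eqref{eq:expand} now
yield
\begin{equation}\label{eq:basic}
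Q+\frac\lambda2\nuc A\le4\lambda\sqrt r\,\fro A+\frac{v^2}{M^2}\fro A^2 .
\end{equation}

\paragraph{From absolute values to squares.}
Let $h=\lambda/(4M\rho)$. The choice of $M$ ensures that $h\le\beta$ and
$v^2/M^2\le h\beta/2$. In each term of $Q$ we use $z^2\ge2b|z|-b^2$ with
$b=h\|a_t\|$. We then apply \eqref{eq:design} to the matrix
$A\operatorname{diag}(\|a_1\|,\dots,\|a_T\|)$, whose trace norm is at most
$M\nuc A$. The result is
\[
Q\ge2h\big(\beta\fro A^2-\rho M\nuc A\big)-h^2\fro A^2
\ge h\beta\fro A^2-\frac\lambda2\nuc A .
\]
Inserting this in \eqref{eq:basic} gives
$\frac12h\beta\fro A^2\le4\lambda\sqrt r\,\fro A$. Hence
$\fro A\le32\sqrt r\,M\rho/\beta$, which is the first claim.

If $0\le\lambda_n\le\lambda$, the last term of \eqref{eq:expand} is at least
$-\lambda\nuc A$. Since $\nuc A\le\sqrt d\,\fro A$ and $r\le d$, we obtain
\eqref{eq:basic} with $d$ in place of $r$, and we conclude as before. \qed

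\section{PROOF OF PROPOSITION \ref{pr:noise}}\label{ap:noise}

\paragraph{The squared noise.}
Let $b=c_\eta^2\ell$ and $Y_{t,i}=\min\{\eta_{t,i}^2/b,1\}$. Since
$e^y\le1+2y$ on $[0,1]$, we have $\E_{i-1}e^{Y_{t,i}}\le e^{2\sigma^2/b}$. By
Markov's inequality, $\sum_{i\le n}Y_{t,i}>2n\sigma^2/b+\ell$ has probability at
most $e^{-\ell}$, and $\eta_{t,n}^2>b$ has probability at most $2e^{-\ell}$.
Outside an event of probability $3NTe^{-\ell}$, we thus have
$\sum_{i\le n}\eta_{t,i}^2\le2n\sigma^2+b\ell=nv_n^2$ for all $t$ and $n$.

\paragraph{A scalar inequality.}
Let $\eta$ and $g$ be independent, with $\E\eta=0$, $\E\eta^2\le\sigma^2$ and
$\E e^{g^2}\le2$. For $\alpha\in\R$ put $\xi=\alpha\eta g$. Taylor's formula
gives $e^\xi\le(1+\xi+\xi^2/2)+\frac12\xi^2e^{|\xi|}$. The bracket is positive
and $|\xi|\le\alpha^2\eta^2+g^2/4$, so
\[
e^{\xi-\alpha^2\eta^2}\le1+\xi+\xi^2e^{g^2/4}.
\]
Because $g^2e^{g^2/4}\le\frac12e^{g^2}$, the right side has mean at most
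$1+\alpha^2\sigma^2$. Hence
\begin{equation}\label{eq:scalar}
\E\exp\big(\alpha\eta g-\alpha^2(\eta^2+\sigma^2)\big)\le1 .
\end{equation}

\paragraph{The operator norm.}
Fix $n$, unit vectors $u\in\R^d$ and $q\in\R^T$, and $\tau>0$. By
\eqref{eq:subg}, we may apply \eqref{eq:scalar} conditionally on $\F_{i-1}$ with
$\eta=\eta_{t,i}$, $g=\ip{x_{t,i}}u/s$ and $\alpha=\tau q_t$. Conditional
independence across tasks and the tower property give
\[
\E\exp\Big(\frac\tau s\,u^\top D_nq
-\tau^2\sum_tq_t^2\sum_{i\le n}(\eta_{t,i}^2+\sigma^2)\Big)\le1 .
\]
So the exponent exceeds $z:=3(d+T+\ell)$ with probability at most $e^{-z}$. We
take a union bound over $n\in[N]$ and over the at most $9^{d+T}$ pairs $(u,q)$
in (F2), at a cost of at most $Ne^{-\ell}$. On the event of the first paragraph
the double sum is at most $2nv_n^2$. Choosing $\tau=\sqrt{z/(2nv_n^2)}$, we
obtain
\[
\op{D_n}\le2s\big(2\tau nv_n^2+z/\tau\big)=2sv_n\sqrt{8nz}
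\le10\,nv_n\gamma_n ,
\]
as required. \qed

\section{PROOF OF LEMMA \ref{le:arm}}\label{ap:arm}

We condition on $\F_{n-1}$ throughout. Since
$\|\ip{x_k}u\|_{\psi_2}\le C_zS$, bounding a maximum by a sum gives
$\E\exp\big(\max_k\ip{x_k}u^2/(C_zS)^2\big)\le2K$. Jensen's inequality for the
power $1/\log_2(2K)$ turns this into \eqref{eq:subg}.

We next prove \eqref{eq:cov}, following \citet{oh}. In round $1$ its left side
equals $\Sigma$. For $n\ge2$, list the arms as $x_{(1)},\dots,x_{(K)}$ in
increasing order of $\ip x{\what_{t,n}}$, with ties resolved lexicographically,
so that $x_{t,n}=x_{(K)}$. Put $\Gamma_j=\E[x_{(j)}x_{(j)}^\top]$. For each
decision set, this order coincides with the strict order induced by
$\what_{t,n}+(\epsilon,\epsilon^2,\dots,\epsilon^d)$ once $\epsilon>0$ is small.
Summing Assumption~\ref{as:arms} over permutations and letting $\epsilon\to0$,
we get by dominated convergence
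$\Gamma_j\preceq\omega(\Gamma_1+\Gamma_K)$ for $1<j<K$. Negating all arms
reverses the order, so $\Gamma_1\preceq\nu\Gamma_K$. Thus
\[
K\Sigma=\sum_j\Gamma_j\preceq\big(1+(K-2)\omega\big)(1+\nu)\,\Gamma_K
\preceq2K\nu\omega\,\Gamma_K ,
\]
which is \eqref{eq:cov}.

Finally, let $g=\ip{x_{t,n}}u$ with $u$ a unit vector in the range of $\Sigma$.
By \eqref{eq:cov}, $\E g^2\ge\mu/(2\nu\omega)$. By \eqref{eq:subg},
$\E g^2\le s^2$ and $\E g^4\le2s^4$. H\"older's inequality gives
$s\ge\E|g|\ge(\E g^2)^{3/2}/(\E g^4)^{1/2}\ge\beta$. \qed

\section{PROOF OF PROPOSITION \ref{pr:design}}\label{ap:design}

Fix $n$. On $\mathcal B=\{A:\nuc A\le1\}$, equipped with the Frobenius distance,
define
\[
Z(A)=\frac1n\sum_{t=1}^T\sum_{i=1}^n
\Big(\E_{i-1}|\ip{x_{t,i}}{a_t}|-|\ip{x_{t,i}}{a_t}|\Big).
\]
By Lemma~\ref{le:arm}, homogeneity and a union bound over $n$, it suffices to
show that $\sup_{\mathcal B}Z\le\rho_n$ with probability at least
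$1-2e^{-\ell}$.

\paragraph{Increments.}
We have $\big||\ip x{a_t}|-|\ip x{b_t}|\big|\le|\ip x{a_t-b_t}|$. For
$x=x_{t,i}$, the right side has conditional $\psi_2$ norm at most
$s\|a_t-b_t\|$ by \eqref{eq:subg}. Fact (F1), conditional independence across
tasks and the tower property give, for all $\alpha\in\R$,
\[
\E e^{\alpha(Z(A)-Z(B))}\le\exp\big(C\alpha^2s^2\fro{A-B}^2/n\big).
\]
Hence $\|Z(A)-Z(B)\|_{\psi_2}\le Cs\fro{A-B}/\sqrt n$.

\paragraph{Covering numbers.}
Let $0<\epsilon<1$ and $k=\min\{d,\lceil4/\epsilon^2\rceil\}$. The singular
values of $A\in\mathcal B$ beyond the $k$th are at most $1/k$ each and have sum
at most $1$, and there are none if $k=d$. Deleting them therefore moves $A$ by
at most $\epsilon/2$. The remaining matrix equals $GH^\top$ for some
$G\in\R^{d\times k}$ and $H\in\R^{T\times k}$ in the Frobenius unit balls.
Rounding $G$ and $H$ to $\epsilon/4$-nets of these balls moves the product by at
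most $\epsilon/2$ and keeps it in $\mathcal B$. By (F2),
\[
\log\mathcal N(\epsilon)\le(d+T)\min\{d,5/\epsilon^2\}\log(9/\epsilon),
\]
while $\mathcal N(\epsilon)=1$ for $\epsilon\ge1$. Splitting the integral at
$\epsilon=d^{-1/2}$ gives
\[
\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon
\le C\sqrt{d+T}\,\log^{3/2}(ed).
\]
Since $Z(0)=0$ and $\operatorname{diam}\mathcal B\le2$, fact (F3) completes the
proof. \qed

\section{PROOFS OF THEOREM \ref{th:main} AND COROLLARY \ref{co:main}}
\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b$ be either $w_t$ or, for $n\ge2$, the vector $w_t-\what_{t,n}$. Both are
$\F_{n-1}$-measurable. By \eqref{eq:subg} and Markov's inequality, outside an
event of probability $4NTe^{-\ell}$,
\[
\max_{x\in\mathcal D_{t,n}}|\ip xb|\le s\sqrt\ell\,\|b\|
\qquad\text{for all $t$, $n$ and both choices of $b$.}
\]
We work on the intersection of this event with those of
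Propositions~\ref{pr:noise} and~\ref{pr:design}. Its complement has probability
at most $(7T+3)Ne^{-\ell}\le\delta$.

Taking $b=w_t$ shows that each task loses at most $2s\sqrt\ell\,L$ in each
round. For $n\ge2$ and $x\in\mathcal D_{t,n}$, the greedy rule gives
\[
\ip{x-x_{t,n}}{w_t}\le\ip{x-x_{t,n}}{w_t-\what_{t,n}}
\le2s\sqrt\ell\,\|w_t-\what_{t,n}\| .
\]
We keep the smaller of the two bounds and apply the Cauchy--Schwarz inequality
over the tasks:
\begin{equation}\label{eq:regret}
\Rbar(T,N)\le2s\sqrt\ell\,\Big(LT+\sqrt T\sum_{n=1}^{N-1}\mathcal E_n\Big).
\end{equation}
Lemma~\ref{le:oracle} applies with $(v,\lambda,\rho)=(v_n,\lambda_n,\rho_n)$.
Since $\rho_nv_n\le C\log^{3/2}(ed)\,\lambda_n$, it yields
\[
\mathcal E_n\le C\sqrt r\,\log^3(ed)
\Big(\frac{L\gamma_n}\beta+\frac{\lambda_n}{\beta^2}\Big).
\]
The term $LT$ in \eqref{eq:regret} is at most $\sqrt T\,L\gamma_1/\beta$,
because $\beta\le s$. This proves \eqref{eq:main}. The rate \eqref{eq:rate}
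follows from $\sum_{n\le N}n^{-1/2}\le2\sqrt N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:main}]
Clearly $\bar\lambda_n=\Ot(\sqrt{(d+T)/n})$. Let $m=\min\{d+T,\ell\}$. We have
$\log\frac{2N(d+T)}\delta\ge\ell/2$ and $(d+T)\ell\ge m(d+T+\ell)/2$. Since
$m_0=16000\,s^2/S^2$, it follows that
\[
\bar\lambda_n\ge
S\max\Big\{\frac\sigma{\sqrt2},\frac{c_\eta\ell}{\sqrt n}\Big\}
\sqrt{\frac{(d+T)\ell}n}
\ge\frac{Sv_n}{\sqrt5}\sqrt{\frac{m(d+T+\ell)}{2n}}
=\sqrt{\frac m{m_0}}\;\lambda_n^\circ .
\]
Hence Theorem~\ref{th:main} always applies to $\sqrt{m_0}\,\bar\lambda_n$, and
it applies to $\bar\lambda_n$ itself when $m\ge m_0$. In the two remaining cases
the dimension or the horizon is bounded.

If $d+T<m_0$, we repeat the proof of the theorem using the last sentence of
Lemma~\ref{le:oracle}, with $\lambda=\max\{\bar\lambda_n,\lambda_n^\circ\}$.
This replaces $r$ by $d$ and so costs a factor of at most $\sqrt{m_0}$.

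If $\ell<m_0$, then $N<e^{m_0}$. The bound $2s\sqrt\ell\,L$ per task and round
then gives $\Rbar(T,N)\le2s\sqrt\ell\,L\,e^{m_0/2}\,T\sqrt N$.
\end{proof}

\end{document}
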